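# Dynamic Facility Location with Fixed Sites in High Dimensions: A (1.463…+ε)-Approximation in Sublinear Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study facility location in $\mathbb R^d$ when the candidate sites are fixed, their opening costs are non-uniform, and clients are inserted and deleted. Existing methods for sublinear update time in high dimension lose at least a large constant factor. We show that this loss can be avoided. For every fixed $\varepsilon>0$ there is a $\delta>0$ such that an $(\alpha_*+\varepsilon)$-approximate solution can be maintained in $\tilde O(dN^{1-\delta})$ amortized update time. Here $N$ bounds the number of sites and current clients, and $\alpha_*=1.463\ldots$ is the polynomial-time approximation threshold of the static problem in general metrics. The algorithm stores the assignment of every client and changes a constant number of assignments per update, amortized. It is randomized, uses $\tilde O(dN^2)$ preprocessing time, and assumes an oblivious adversary and polynomially bounded costs and distances.

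## 1. Introduction

In facility location we open a subset of the available sites and connect each client to an open site. The objective is the sum of the opening costs and the connection distances. When clients come and go, an algorithm is judged by its approximation ratio, its update time, and its *recourse*, that is, how much the solution changes per update.

The static problem is now well understood in general metrics. Let $\alpha_*=1.463\ldots$ solve $\alpha=1+2e^{-\alpha}$. No smaller ratio is achievable in polynomial time under standard assumptions (Guha & Khuller, 1999), and this ratio was recently attained (OpenAI, 2026; Byrka et al., 2026; Hajiaghayi et al., 2026).

Published dynamic algorithms are far from this ratio. With near-linear update time, Guo et al. (2020) obtain $1+\sqrt2+\varepsilon$ under insertions only. Cohen-Addad et al. (2019) and Bhattacharya et al. (2022) also handle deletions, with larger constants. Linear time is unavoidable in a general metric. Bhattacharya et al. (2024) broke this barrier in high-dimensional Euclidean space, obtaining ratio $O(c)$ and update time $\tilde O(\mathrm{poly}(d)\,n^{1/c+o(1)})$ for $n$ points with uniform opening costs. Their method and the hashing inside it each lose a constant factor.

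This leaves a basic question: does sublinear update time in high dimension require giving up the quality of the best static algorithms for metric facility location? We show that, for fixed sites, it does not.

**Theorem 1.1.** *For every fixed $\varepsilon>0$ there is a $\delta>0$ with the following property. Let a fixed set of sites in $\mathbb R^d$ be given, each with its own opening cost. Let $N$ bound the number of sites plus current clients, and let all costs and nonzero distances lie in $[1,\mathrm{poly}(N)]$. After $\tilde O(dN^2)$ preprocessing, a randomized algorithm handles any oblivious sequence of $\mathrm{poly}(N)$ client insertions and deletions. With high probability (whp), it explicitly maintains an $(\alpha_*+\varepsilon)$-approximate solution at all times, with $\tilde O(dN^{1-\delta})$ amortized update time and $2^{O(1/\varepsilon)}$ amortized recourse. The recourse counts client reassignments as well as openings and closings.*

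In an arbitrary metric with $m$ fixed sites, the same proof gives the same ratio and recourse with $\tilde O(m)$ amortized update time (Corollary 4.9).

Three remarks on scope are in order.

- The exponent $\delta$ from our proof is minuscule, so the result is a theoretical one.
- We do not claim that $\alpha_*$ is optimal for Euclidean inputs.
- Our model is that of Guo et al. (2020) and Bhattacharya et al. (2022). In Bhattacharya et al. (2024) the sites are the current clients and no assignment is maintained, so neither result formally contains the other.

Fixing the sites is necessary for our general reduction (Theorem 4.1). Suppose the sites are the current clients, every site costs $\sqrt n$, the clients are $n$ orthonormal vectors, and the origin is repeatedly inserted and deleted. Then any fixed ratio below $\sqrt2$ forces $\Omega(n)$ amortized reassignments.

### 1.1. Technical Overview

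**Reduction to Bands of Scales.** Each client has a radius that estimates its share of the optimum. Following Bhattacharya et al. (2024), we maintain estimates of all radii explicitly. We do not open facilities according to these radii, since that loses a constant factor. We use them to cut the clients into *bands* of comparable radius, and we re-solve a band once enough has changed near or below its scale. The cost of a band is bounded by the increment of one function between its two boundaries, so the costs telescope. Within a band, distances can be capped and a small additive error per client is harmless.

**Technical Contribution: A Solver with Sublinear Time per Client.** A band with $k$ clients must be solved in time $kN^{1-\delta}$, which may be far less than the size of its distance matrix. Capped Euclidean distances are, up to a small error, inner products of bounded vectors. The perceptron argument then shows that any point has one of only $g^{O(1)}$ approximate *profiles* of distances to a given group of $g$ points. Nearest neighbor search finds the profile in time sublinear in $g$. This compresses the distance matrix by a polynomial factor. We solve the LP relaxation, and round it with ratio $\alpha_*$, using polylogarithmically many passes over compressed matrices.

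**Bands with Few Clients.** If $k$ is tiny, there is no time even to look at every site. Here we generate columns for the LP. We enumerate all possible profiles. For each one, inner-product queries to preprocessed buckets of sites find a real site that is nearly as useful as any site with that profile.

### 1.2. Related Work

Goranci et al. (2018) treat dynamic facility location in doubling metrics. In high dimension, large-constant approximations with sublinear update time are also known for $k$-center (Bateni et al., 2023) and $k$-means (Bhattacharya et al., 2025). Among static results, the closest in spirit to our solver is the subquadratic $(1+\varepsilon)$-approximation of earth mover's distance by Andoni & Zhang (2023).

The rounding rule and its potential function are not ours. They come from the iterative rounding of Byrka et al. (2026), as analyzed by OpenAI (2026) and adapted to facility location by Hajiaghayi et al. (2026), whose implementation takes quadratic time. We supply a version that runs on compressed matrices. Other borrowed ideas are credited where they are used.

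## 2. Preliminaries

There is a fixed set $\mathcal F$ of $m$ sites with opening costs $f_i$, and a multiset $P$ of clients that is initially empty. A solution is a map $\sigma:P\to\mathcal F$. Its cost is $f(\sigma(P))+\sum_{j\in P}\mathtt{dist}(j,\sigma(j))$, where $f(S)=\sum_{i\in S}f_i$. The optimal cost is $\mathtt{Opt}$. Recourse counts changes to entries of $\sigma$. Each such change opens at most one site and closes at most one.

We know a bound $N\ge m+|P|$. All costs and nonzero distances lie in $[1,\Delta]$ for a known $\Delta=\mathrm{poly}(N)$, and there are $\mathrm{poly}(N)$ updates. Operations on real numbers take unit time.

**Notations.** $B_P(x,R)$ is the multiset of clients within distance at most $R$ of $x$. We write $(u)_+=\max(u,0)$ and set $\mathtt{dist}(x,\emptyset)=\infty$. The accuracy parameters $\varepsilon,\eta$ are fixed reciprocals of sufficiently large integers. The notation $\tilde O(\cdot)$ hides polylogarithmic factors in $N$, whose constants and exponents may depend on these parameters. An unsubscripted $O(\cdot)$ hides absolute constants. The exponent $\delta>0$ depends only on the accuracy parameters and may shrink from one statement to the next.

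**Nearest-Neighbor Oracle.** We use locality-sensitive hashing in a form that tolerates adaptively chosen subsets. The next two statements are proved in Appendix A.

**Lemma 2.1.** *Let $X\subset\mathbb R^d$ have $n\le\mathrm{poly}(N)$ points, and let $\mathcal Q$ be a finite set of potential queries, both independent of the structure's random bits. Let $r_0\ge\mathrm{diam}(X\cup\mathcal Q)/\mathrm{poly}(N)$. One can maintain a set $X'\subseteq X$ under insertions and deletions and, given $x\in\mathcal Q$, return a point of $X'$ within distance $(1+\varepsilon)\max(\mathtt{dist}(x,X'),r_0)$. Each operation takes $\tilde O(dn^{1-\delta}\log(2|\mathcal Q|))$ time. Whp the answers are correct for all $X'$ and $x$ simultaneously.*

Take $X=\mathcal F$ and $r_0=1/2$, and let $\mathcal Q$ consist of all clients that ever appear. We obtain a $(1+\varepsilon)$-approximate nearest neighbor $\mathrm{NN}(j,S)$ for any client $j$ and any maintained $S\subseteq\mathcal F$.

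**Corollary 2.2.** *Fix $\xi\in(0,1)$. A set of $n\le\mathrm{poly}(N)$ vectors in the unit ball of dimension $\tilde O(1)$ can be preprocessed in $\tilde O(n^2)$ time so that whp the following holds for every $u$ in the unit ball. In $\tilde O(n^{1-\delta})$ time we find a stored vector whose inner product with $u$ is within $\xi$ of the maximum.*

### 2.1. An Inequality from Static Rounding

For $v,y\in[0,1]$ define
$$A(v)=1+2\int_0^1(1-e^{-tv})\,dt,\qquad \theta(v)=\tfrac12A'(v),\qquad a(v,y)=A(v)+2\theta(v)(y-v).$$
The function $A$ is concave, and $a(v,\cdot)$ is its tangent at $v$. We have $A(1)=1+2/e$, $0<\theta\le1/2$ and $1\le a\le 3$. Moreover,
$$(1+v)A(v)+2v\theta(v)=1+3v.\tag{1}$$

The following is the finite comparison theorem of OpenAI (2026, Theorem 4.1), also proved by Hajiaghayi et al. (2026, Theorem 3.4). We state it for the uniform distribution and without normalizing the mean $\mu$.

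**Theorem 2.3.** *Let $v\in[0,1]$, $y\in(0,1]$, $\theta=\theta(v)$ and $a=a(v,y)$. Let $i,t$ be independent uniform elements of a finite set. Suppose the numbers $d_i\ge0$ have mean $\mu>0$, and let $R_i\ge0$ and $p_{ti},s_i\in[0,1]$. Assume that $R_i(1-\theta p_{ti})\le d_i+d_t$ whenever $p_{ti}<1$. Put $\bar p_i=\mathbb E_t\,p_{ti}$ and*
$$\begin{aligned}\mathcal E=\mathbb E_i\Big[&(1-\theta s_i)\big((1-\bar p_i)R_i-d_i-\mu\big)+\bar p_i\big((a-1-2\theta y)d_i+(2-s_i)\theta y(d_i+\mu)\big)\\&-\mathbb E_t(1-p_{ti})(d_t-ad_i)_+\Big].\end{aligned}$$
*Then $\mathcal E\le2\theta\mu(y-v)^2/y$.*

## 3. A Key Building Block

A *capped instance* $(C,Z,D)$ consists of a multiset $C$ of $k$ clients, a set $Z$ of at most $k$ free sites, and a cap $D$. Its objective, for $S\subseteq\mathcal F$, is
$$J(S)=f(S)+\sum_{j\in C}\min\big(D,\mathtt{dist}(j,S\cup Z)\big).$$
An *$(\alpha,\eta)$-solver* returns a set $F$ with $|F|\le k$ and $J(F)\le\alpha\min_SJ(S)+\eta Dk$.

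**Theorem 3.1.** *Fix $\eta>0$ and a cap $D\in[1/\mathrm{poly}(N),\mathrm{poly}(N)]$. In $\mathbb R^d$, after $\tilde O(dN^2)$ preprocessing, there is an $(\alpha_*,\eta)$-solver with running time $\tilde O(dkN^{1-\delta})$. Whp it is correct on $\mathrm{poly}(N)$ adaptively chosen instances whose clients come from an oblivious update sequence. In a general metric there is such a solver with running time $\tilde O(km)$.*

The rest of this section proves the theorem. Proofs of the two technical claims are in Appendix B.

It suffices to achieve error $O(\eta Dk)$. Scale so that $D=1$, and write $\bar d=\min(1,\mathtt{dist})$. Instead of making the sites of $Z$ free, give each $i\in Z$ the cost $\min(f_i,\eta)$, and remove $Z$ from the output. This adds at most $\eta k$ to the optimum.

For $\mathcal F'\subseteq\mathcal F$, the standard LP relaxation and its dual are
$$\begin{aligned}\mathtt{LP}(\mathcal F')&=\min_{x\ge0}\ \sum_{i\in\mathcal F'}f_ix_i+\sum_{j\in C}\int_0^1\Big(1-\sum_{i\in\mathcal F':\,\bar d(i,j)\le s}x_i\Big)_+ds\\&=\max\Big\{\sum_jv_j:\ v\in[0,1]^C,\ \ \sum_j\big(v_j-\bar d(i,j)\big)_+\le f_i\ \ \forall i\in\mathcal F'\Big\}.\end{aligned}$$
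This value is at most $k$, so a factor $1+O(\eta)$ costs only $O(\eta k)$. We also use a dummy site $\omega$ of cost zero, at capped distance $1$ from every other point. In Euclidean space it can be placed along an extra coordinate.

### 3.1. Compressing the Distance Matrix

**Lemma 3.2.** *There are a constant $B=B(\eta)\ge1$ and random maps $\mathsf X,\mathsf Y$ from $\mathbb R^d$ to the unit ball of dimension $\tilde O(1)$, computable in $\tilde O(d)$ time, with the following property. For any fixed set of $\mathrm{poly}(N)$ points, whp all pairs satisfy $|B\langle\mathsf X(x),\mathsf Y(y)\rangle-\bar d(x,y)|\le\eta/8$.*

*Proof.* We use random Fourier features (Rahimi & Recht, 2007). For independent standard Gaussian vectors $g_1,\dots,g_s$, let $\phi(x)=s^{-1/2}(\cos\langle g_l,x\rangle,\sin\langle g_l,x\rangle)_{l\le s}$. This is a unit vector. The product $\langle\phi(x),\phi(y)\rangle$ is an average of $s$ independent variables in $[-1,1]$ with mean $e^{-\|x-y\|^2/2}$.

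Let $\psi(u)=\sqrt{2\ln(1/u)}$ for $u\ge e^{-1/2}$, and $\psi(u)=1$ otherwise. This function is uniformly continuous on $[-1,1]$ and maps the above mean to $\bar d(x,y)$. By Hoeffding's inequality, $s=O_\eta(\log N)$ ensures whp that $\psi(\langle\phi(x),\phi(y)\rangle)$ is within $\eta/16$ of $\bar d(x,y)$ for all pairs.

Choose a polynomial $\sum_lb_lu^l$ within $\eta/16$ of $\psi$ on $[-1,1]$, and let $B=\max(1,\sum_l|b_l|)$. Set $\mathsf X(x)=\bigoplus_l\sqrt{|b_l|/B}\;\phi(x)^{\otimes l}$. Define $\mathsf Y$ in the same way, with block $l$ multiplied by the sign of $b_l$. □

We condition on this event for the sites, $\omega$, and all clients that ever appear. Put $\xi=\eta/(16B)$ and $I=\lceil\xi^{-2}\rceil$. A *profile* on a group $G$ of $g$ points is a function $y\mapsto B\langle z,\mathsf Y(y)\rangle$ on $G$, where $z$ is a sum of at most $I$ vectors from $\pm\xi\mathsf Y(G)$. There are at most $(2g+1)^I$ profiles.

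**Lemma 3.3.** *For each point $x$, some profile $e$ satisfies $|e(y)-\bar d(x,y)|\le\eta/4$ for all $y\in G$. After $\tilde O(g^2)$ preprocessing of $\mathsf Y(G)$, whp such a profile can be identified from $\mathsf X(x)$ in $\tilde O(g^{1-\delta})$ time.*

*Proof.* This is the perceptron argument. Start with $z=0$. Apply Corollary 2.2 to $\pm\mathsf Y(G)$ with the query $u=\mathsf X(x)-z$, and let $w$ be the answer. If $\langle u,w\rangle\ge\xi$, add $\xi w$ to $z$ and repeat. Each such step lowers $\|u\|^2$ by at least $\xi^2$, so there are at most $I$ steps. At the end, $|\langle u,\mathsf Y(y)\rangle|\le2\xi$ for all $y\in G$. The error is therefore at most $2B\xi+\eta/8=\eta/4$. □

A *table* for point multisets $X,Y$ is a matrix $c$ whose entries are multiples of $\eta/2$ and satisfy
$$\bar d(x,y)+\eta\le c(x,y)\le\bar d(x,y)+2\eta.$$
Because of the offset $\eta$, table entries obey the triangle inequality exactly, whichever way the three pairs are ordered. A *pass* is one of two operations:

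1. Multiply a vector by the 0/1 matrix $[c(x,y)\le s]$ or by its transpose.
2. For each row, list the $T$ smallest entries among a given set of columns, where $T=O_\eta(1)$.

**Lemma 3.4.** *Let $\ell=\min(|X|,|Y|)$. Given the feature vectors, whp we can build an implicit table, and perform any pass, in $\tilde O(|X||Y|/\ell^\delta)$ time. A single entry can be read in $\tilde O(1)$ time.*

*Proof.* Split $Y$ into groups of size $g=\lceil\ell^{1/(2I)}\rceil$, the last one possibly smaller. Each group has $O_\eta(\sqrt\ell)$ profiles. For every row $x$ and every group, store the name of the profile $e$ given by Lemma 3.3. This takes $\tilde O(|Y|g+|X||Y|/g^\delta)$ time. Define $c(x,y)$ by rounding $e(y)+5\eta/4$ up to a multiple of $\eta/2$.

Passes work as in the Four Russians method. For each group and profile, compute the partial sum or the $T$ smallest entries. Then combine one result per group for each row. For the transpose, first add up, within each group, the weights of rows that share a profile. The time is $\tilde O(|Y|\sqrt\ell+|X||Y|/g)$. □

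### 3.2. Solving and Rounding the Relaxation

**Lemma 3.5.** *Given a set $\mathcal F'$ of $m'$ sites, whp we can find at most $k$ sites of objective value at most $\alpha_*\mathtt{LP}(\mathcal F')+O(\eta k)$. The time is $\tilde O\big(d(k+m')+km'/\min(k,m')^\delta\big)$.*

We prove the lemma in four steps.

**A Fractional Solution.** Build a table with rows $C$ and columns $\mathcal F'$. For $s\in\{0,\eta/2,\dots,1-\eta/2\}$, let $\mathcal N_{js}=\{i:c(j,i)\le s\}$. Consider the covering LP
$$\min\ \sum_if_ix_i+\frac\eta2\sum_{j,s}z_{js}\quad\text{subject to}\quad x(\mathcal N_{js})+z_{js}\ge1,\quad x,z\ge0.\tag{2}$$
Its value is at most $\mathtt{LP}(\mathcal F')+O(\eta k)$.

**Claim 3.6.** *A solution of (2) within $O(\eta k)$ of optimal can be computed with $\tilde O(1)$ passes and $\tilde O(k+m')$ further time.*

**Sparsification.** We may assume $x_i\le1$. Let $T=\eta^{-2}$. Independently round each $Tx_i$ to an adjacent integer $n_i$ with $\mathbb E\,n_i=Tx_i$, and create $n_i$ *copies* of site $i$. For any set $\mathcal N$ of sites,
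$$\mathbb E\big(1-n(\mathcal N)/T\big)_+\le\big(1-x(\mathcal N)\big)_++\sqrt{2/T}.$$
If $x(\mathcal N)\le2$, this holds because $n(\mathcal N)/T$ has variance at most $2/T$. Otherwise, pass to a subset of mass in $[1,2]$.

Add $T$ copies of $\omega$, with entry $1$ for every client. Using one pass, let $S_j^0$ consist of the $T$ copies with the smallest entries for $j$. Their average entry is $\frac\eta2\sum_s(1-n(\mathcal N_{js})/T)_+$. Discard all copies that belong to no $S_j^0$, and add $T$ further *reserve* copies of $\omega$. Now $O_\eta(\min(k,m'))$ copies remain.

Build a second table whose columns are the copies and whose rows are the clients and the copies. From now on $c$ denotes this table, except that we put $c(i,i)=0$ for each copy $i$. With $V_j^0=\frac1T\sum_{i\in S_j^0}c(j,i)$, we have
$$\mathbb E\Big[\frac1T\sum_{\text{copies }i}f_i+\sum_jV_j^0\Big]\le\mathtt{LP}(\mathcal F')+O(\eta k).\tag{3}$$

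**Rounding.** Initially all copies are *alive* and none is open. Client $j$ holds a set $S_j\subseteq S_j^0$ of alive copies, initially all of $S_j^0$. Define
$$y_j=\frac{|S_j|}T,\qquad V_j=\frac1T\sum_{i\in S_j}c(j,i),\qquad b_j=\min\Big(1,\min_{h\text{ open}}c(j,h)\Big).$$
The potential of $j$ is $\varphi_j=a(v,y_j)V_j+(1-y_j)b_j$, where $v$ is a shared parameter that starts at $1$. Let $\gamma=T^{-3}$. We run $\lceil\gamma^{-1}\ln T\rceil$ phases of Algorithm 1.

> **Algorithm 1** One rounding phase
>
> 1. Revive the reserve copies. Let $U$ be the set of alive copies, and let $\theta=\theta(v)$.
> 2. For each $i\in U$, choose $R_i>0$ so that the numbers $p_{hi}=\min\big(1,(1-c(i,h)/R_i)_+/\theta\big)$ satisfy $\sum_{h\in U}p_{hi}=T$.
> 3. Select each $h\in U$ with probability $\gamma/T$, and open it. Each selected $h$ kills each $i\in U$ with probability $p_{hi}$. All choices are independent.
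> 4. Replace each $S_j$ by the subset of its survivors that minimizes $\varphi_j$.
> 5. If $\sum_jV_j>0$, set $v=\sum_jy_jV_j/\sum_jV_j$.

The sum in line 2 grows continuously from $1$ to $|U|\ge T$, so $R_i$ exists. Also $p_{ii}=1$, so selected copies die.

A phase needs only $O_\eta(1)$ passes. The value $R_i$ is determined by the number of alive copies at each of the $O(1/\eta)$ possible distances from $i$. Given the selected set, copies die independently, with probabilities determined by the same counts for selected copies. One more pass gives the values $b_j$.

**Claim 3.7.** *Conditioned on the state at the start of a phase, lines 1–4 increase $\varphi_j$ in expectation by at most*
$$\gamma\big(3-A(v)-(4+2v)\theta\big)(y_j-v)V_j+O(\gamma/T).$$

At the start of each phase $\sum_j(y_j-v)V_j=0$, so the first terms cancel when summed over clients. Line 5 does not increase $\sum_j\varphi_j$. Indeed, if $\bar y$ is the weighted mean computed there, then $\sum_ja(v,y_j)V_j=a(v,\bar y)\sum_jV_j$, and by concavity this is smallest at $v=\bar y$. Hence, at the end,
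$$\mathbb E\sum_j\varphi_j\le(1+2/e)\sum_jV_j^0+O(k\ln T/T).$$

An alive copy survives a phase with probability $\prod_h(1-\gamma p_{hi}/T)\le e^{-\gamma}$. This has two consequences. First, a non-reserve copy is ever opened with probability at most $(\gamma/T)/(1-e^{-\gamma})\le(1+\gamma)/T$. Second, $\mathbb E\,y_j\le1/T$ at the end. Since $b_j\le\varphi_j+y_j$, we get $\mathbb E\sum_jb_j\le(1+2/e)\sum_jV_j^0+O(\eta k)$.

**Augmentation.** Finally, open each copy, dead or alive, independently with probability $1-e^{-(\alpha_*-1)/T}$. Each non-reserve copy is now open with probability at most $(\alpha_*+\gamma)/T$. With probability $1-e^{1-\alpha_*}$, this last step picks some copy in $S_j^0$. By symmetry, a random one of the picked copies then has expected entry $V_j^0$. The expected connection cost is therefore at most
$$\Big(1-e^{1-\alpha_*}+e^{1-\alpha_*}(1+2/e)\Big)\sum_jV_j^0+O(\eta k)=\alpha_*\sum_jV_j^0+O(\eta k).$$

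By (3), the expected objective is at most $\alpha_*\mathtt{LP}(\mathcal F')+O(\eta k)$. Drop $\omega$, and keep for each client only the open site with the smallest table entry. By Markov's inequality, one run is within a factor $1+\eta$ of the expectation bound with probability at least $\eta/2$. We repeat the last three steps $\tilde O(1)$ times and return the best result, as evaluated by the table. This proves Lemma 3.5. □

### 3.3. Proof of Theorem 3.1

When $k$ is small, we first shrink the set of sites.

**Lemma 3.8.** *After $\tilde O(dN^2)$ preprocessing, whp we can find a set $\mathcal F'$ of $O_\eta(k^2)$ sites with $\mathtt{LP}(\mathcal F')\le\mathtt{LP}(\mathcal F)+4\eta k$, in time $k^{O_\eta(1)}\cdot\tilde O(dN^{1-\delta})$.*

*Proof.* During preprocessing, split the sites into buckets by their original cost, using intervals of length $\eta/4$. For each nonempty bucket, apply Corollary 2.2 to the vectors $\mathsf X(i)$.

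Given $v\in[0,1]^C$, call a site $i$ *violated* if $\sum_j(v_j-\bar d(i,j))_+\ge f_i+\eta/4$. We search for a violated site as follows. For every profile $e$ on the group $C$, let $C_e=\{j:v_j-e(j)>2\eta\}$. If $C_e\neq\emptyset$, query every bucket that meets $[0,k]$ with the vector $-\frac1{|C_e|}\sum_{j\in C_e}\mathsf Y(j)$. Test all returned sites and all sites of $Z$ directly.

We claim that the search succeeds whenever some site $i$ has $\sum_j(v_j-3\eta-\bar d(i,j))_+>f_i$. This is immediate if $i\in Z$. Otherwise, note that $f_i<k$, and let $e$ be the profile of $i$ from Lemma 3.3. The set $C_e$ contains every $j$ with $v_j-\bar d(i,j)>3\eta$, and each of its members has $v_j-\bar d(i,j)>\eta$. So $C_e\ne\emptyset$ and
$$\sum_{j\in C_e}\big(v_j-\bar d(i,j)\big)>f_i+\eta|C_e|.$$
The site returned from the bucket of $i$ costs at most $f_i+\eta/4$. Its average capped distance to $C_e$ exceeds that of $i$ by at most $\eta/4+B\xi<\eta/2$. It is therefore violated, which proves the claim.

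Consequently, if the search fails, then $(v-3\eta)_+$ is feasible for the full dual, and $\sum_jv_j\le\mathtt{LP}(\mathcal F)+3\eta k$.

Now start with $v=0$ and $\mathcal F'=\emptyset$, and run $16k^2/\eta^2+1$ rounds. If the search finds a violated site $i$, add it to $\mathcal F'$, and let $u$ be minus the indicator vector of $\{j:v_j>\bar d(i,j)\}$. Otherwise let $u$ be the all-ones vector. Replace $v$ by the projection of $v+\frac\eta{4k}u$ onto $[0,1]^C$.

Let $v^*$ be an optimal dual solution for the final $\mathcal F'$, and suppose $\sum_jv_j^*>\mathtt{LP}(\mathcal F)+4\eta k$. Then $\langle u,v^*-v\rangle\ge\eta/4$ in rounds of both kinds. Since $\|u\|^2\le k$, each round lowers $\|v-v^*\|^2$ by at least $\eta^2/(16k)$. This quantity starts at no more than $k$, a contradiction. □

Choose $\beta=\beta(\eta)>0$ small. If $k\ge N^\beta$, apply Lemma 3.5 to $\mathcal F$. This takes $\tilde O(dN^{1-\beta\delta})$ time per client. If $k<N^\beta$, apply Lemma 3.8 and then Lemma 3.5. For small enough $\beta$, this takes $\tilde O(dN^{1-\delta/2})$ time in total. In a general metric, we write both tables of Lemma 3.5 explicitly, so each pass takes $\tilde O(km)$ time. This proves Theorem 3.1. □

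## 4. Our Dynamic Algorithm

The following reduction works in any metric. Proofs of its technical claims are in Appendix C.

**Theorem 4.1.** *Let $1\le\alpha\le2$ and $\varepsilon>0$. There is an $\eta=2^{-O(1/\varepsilon)}$ for which the following holds in the model of Section 2. Suppose we have a $(1+\varepsilon)$-approximate nearest-neighbor oracle for subsets of $\mathcal F$ with time $t$ per operation, and an $(\alpha,\eta)$-solver with time $t$ per client. Then we can maintain an $(\alpha+O(\varepsilon))$-approximate solution with $2^{O(1/\varepsilon)}$ amortized recourse and $\tilde O(t+\sqrt m)$ amortized update time. The reduction is deterministic. Its preprocessing uses $\tilde O(m^2)$ operations and distance evaluations, and it calls the solver with only $\tilde O(1)$ different caps, all known in advance.*

### 4.1. Maintaining the Label of Each Client

We use a variant of the radii of Mettu & Plaxton (2003). For any point $x$, let
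$$r_P(x)=\min\{R>0:\ \text{some site }i\text{ has }\mathtt{dist}(x,i)\le R\text{ and }f_i\le R\,|B_P(x,R)|\}.$$
A site satisfying these two conditions is a *witness* for $(x,R)$. It remains a witness for every larger $R$.

**Claim 4.2.**

1. *$r_P$ is $1$-Lipschitz, and adding clients does not increase it.*
2. *If $P'=P+x$ and $R=r_{P'}(y)$, then $r_P(y)\le2R$ unless $B_{P'}(y,R)=\{x\}$. In particular, an update changes the radius of any other client by a factor of at most $2$.*
3. *$\sum_{j\in P}r_P(j)\le3\,\mathtt{Opt}$.*

**Claim 4.3.** *In $\tilde O(t+\sqrt m)$ amortized time, we can maintain for every client an estimate $\hat r_j\in[r_P(j),168\,r_P(j)]$ and a witness $z_j$ for $(j,\hat r_j)$, and report all changes.*

A *swing* of client $j$ is a time interval within its lifetime at whose two ends $r_P(j)$ differs by a factor of at least $200$.

**Claim 4.4.** *Consider a sequence with $n$ insertions. Any family of swings in which the swings of each client have disjoint interiors has size at most $14n$.*

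Let $K_0=200\cdot168$. When $j$ is inserted, give it the *label* $w_j=K_0\hat r_j$. Relabel it by the same formula whenever $\hat r_j$ leaves $[w_j/K_0^2,w_j]$. With $K=168K_0^2$, we always have
$$r_P(j)\le\hat r_j\le w_j\le Kr_P(j).$$

An *event* is the creation or removal of a label, so a relabeling consists of two events. Consecutive labelings of a client delimit a swing. By Claim 4.4, there are $O(1)$ events per update, amortized.

### 4.2. Maintaining the Open Facilities and the Assignment

Let $\Gamma=2K$, $L=1/\varepsilon$, $\Lambda=\Gamma^{2L}$ and $\eta=\Lambda^{-2}$. All client radii lie in $[1/N,\Delta]$. Rescale so that they are at least $\Lambda$, and choose $Q=\tilde O(1)$ so that all labels are below $\Lambda^Q$.

*Window* $q$ is the interval $[\Lambda^q,\Lambda^{q+1})$, and $W_q$ is the sum of the current labels in it. For each $q\in\{0,\dots,Q\}$ we store three values:

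- a threshold $\tau_q\in\{\Lambda^q\Gamma^s:1\le s\le L\}$, initially arbitrary;
- a reference weight $M_q$, initially zero;
- a counter $\kappa_q$, initially zero.

The *loss* of a candidate threshold $\tau$ in window $q$ is
$$\ell_q(\tau)=\tau\cdot|\{j:\tau/\Gamma\le w_j<\Lambda^{q+1}\}|.$$
A client of window $q$ contributes at most $2\Gamma w_j$ to the losses of all $L$ candidates together, and other clients contribute nothing. As in the shifting technique of Hochbaum & Maass (1985), averaging gives
$$\min_\tau\ell_q(\tau)\le2\Gamma\varepsilon W_q.\tag{4}$$

For $0\le q<Q$, *band* $q$ is $P_q=\{j:\tau_q\le w_j<\tau_{q+1}\}$. It has a list $F_q$ of sites, stored in a nearest-neighbor oracle. We write $F_{\le q}$, $F_{<q}$ and $P_{<q}$ for the corresponding unions. A query to a union of lists is made on each list separately. Steps that refer to a nonexistent band are skipped, and sites moved to a nonexistent list are discarded.

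> **Algorithm 2** Handling an update
>
> **COVER$(j,\lambda)$**, for $j\in P_q$: if $F_{\le q}=\emptyset$ or $\mathtt{dist}(j,\mathrm{NN}(j,F_{\le q}))>\lambda\tau_{q+1}$, add $z_j$ to $F_q$.
>
> **ASSIGN$(j)$**, for $j\in P_q$: set $\sigma(j)=\mathrm{NN}(j,F_{\le q})$.
>
> **REBUILD$(q)$**
> 1. Let $Z=\{\mathrm{NN}(j,F_{<q}):j\in P_q\}$. Set $F_q$ to the solver's output on $(P_q,Z,8\tau_{q+1})$.
> 2. Call COVER$(j,8)$ for all $j\in P_q$. Then call ASSIGN$(j)$ for all $j\in P_q$.
>
> **RESET$(q)$**
> 1. Add $f(F_{q-1})+f(F_q)$ to $\kappa_p$ for every $p>q$. Move all sites of $F_{q-1}$ and $F_q$ to $F_{q+1}$.
> 2. Choose $\tau_q$ to minimize $\ell_q$. Set $M_q=W_{q-1}+W_q+W_{q+1}$ and $\kappa_q=0$.
> 3. Call REBUILD$(q-1)$ and then REBUILD$(q)$.
>
> **UPDATE**
> 1. Update $P$ and the labels. For each event with label $w$, add $\Lambda^2w$ to every $\kappa_q$ with $w<\Lambda^{q+2}$.
> 2. For each newly labeled client $j$, in increasing order of label, call COVER$(j,34)$ and ASSIGN$(j)$.
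> 3. For $q=0,\dots,Q$ in this order: if $\kappa_q>\varepsilon M_q$, call RESET$(q)$.

Between two rebuilds of band $q$, no site leaves $F_q$ or $F_{\le q}$. The oracle has ratio at most $2$, and $z_j$ is a witness for $(j,\tau_{q+1})$ whenever $j\in P_q$. This gives the following.

**Invariant 4.5.** Once a client $j\in P_q$ has been assigned, $\sigma(j)\in F_{\le q}$ and $\mathtt{dist}(j,\sigma(j))\le68\tau_{q+1}$. If REBUILD made the assignment, the distance is at most $16\tau_{q+1}$.

### 4.3. Proof of Theorem 4.1

Let $\mathtt{cost}_q=f(F_q)+\sum_{j\in P_q}\mathtt{dist}(j,\sigma(j))$. The maintained solution costs at most $\sum_q\mathtt{cost}_q$. We compare it with optimal solutions in which a client may pay a penalty $\tau$ instead of connecting. Define
$$H(\tau)=\min_{S\subseteq\mathcal F}\Big(f(S)+\sum_{j\in P}\min(\tau,\mathtt{dist}(j,S))\Big),\qquad G(\tau)=H(\tau)-\tau\,|\{j:w_j\ge\tau\}|.$$
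The subtracted term makes $G(\tau)$ insensitive to clients far above scale $\tau$.

**Claim 4.6.** *Let $S$ attain $H(\tau)$, and let $x$ be any point.*

1. *If $\mathtt{dist}(x,S)\le\tau$, then $r_P(x)\le2\tau$. In all cases, $\min(\tau,\mathtt{dist}(x,S))\le4r_P(x)$.*
2. *An update changes $G(\tau)$ by at most $O(1)$ times the sum of its event labels that are at most $\Gamma\tau$.*
3. *$G(\tau_{q+1})-G(\tau_q)\le5(W_q+W_{q+1})$.*

Define the error term $E_q=\tau_q|P_q|+\ell_{q+1}(\tau_{q+1})$. We always have $E_q=O(W_q+W_{q+1})$.

**Lemma 4.7.** *Immediately after REBUILD$(q)$,*
$$\mathtt{cost}_q\le\alpha(1+\varepsilon)^2\big(G(\tau_{q+1})-G(\tau_q)\big)+O(E_q).$$

*Proof.* Write $\tau=\tau_q$ and $R=\tau_{q+1}$, and note that $68\tau\le R$. Call a client *borderline* if its label lies in $[R/\Gamma,\Gamma R]$. There are at most $E_q/R$ borderline clients.

Let $S$ attain $H(R)$. Let $S_{\rm low}$ consist of the sites of $S$ within distance $\tau$ of some client in $P_{<q}$. Using $S_{\rm low}$ as a solution for $H(\tau)$ gives
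$$G(\tau)\le f(S_{\rm low})+\sum_{j\in P_{<q}}\min(R,\mathtt{dist}(j,S)).$$
By Claim 4.6(1), a client with label at least $R$ pays exactly $R$ in $H(R)$ unless it is borderline. Subtracting the last inequality from $G(R)$ therefore yields
$$f(S\setminus S_{\rm low})+\sum_{j\in P_q}\min(R,\mathtt{dist}(j,S))\le G(R)-G(\tau)+E_q.\tag{5}$$

Now use $S\setminus S_{\rm low}$ as a solution of the capped instance. For $j\in P_q$ there are three cases.

- If $\mathtt{dist}(j,S)\ge R$, then $r_P(j)\ge R/4$. So $j$ is borderline, and it pays at most the cap $8R$.
- Otherwise, if its nearest site in $S$ is outside $S_{\rm low}$, it pays at most $\mathtt{dist}(j,S)$.
- Otherwise, Invariant 4.5 gives $\mathtt{dist}(j,F_{<q})\le\mathtt{dist}(j,S)+69\tau$. By using $Z$, it pays at most $1+\varepsilon$ times this amount.

With (5), this shows $\min J\le(1+\varepsilon)(G(R)-G(\tau))+O(E_q)$. The solver's additive error is $8\eta R|P_q|\le8\tau|P_q|$. Hence, after line 1, the quantity
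$$\Psi=f(F_q)+\sum_{j\in P_q}\min(8R,\mathtt{dist}(j,F_{\le q}))$$
is at most $\alpha(1+\varepsilon)(G(R)-G(\tau))+O(E_q)$.

Suppose COVER$(j,8)$ adds $z_j$, at cost at most $R|B_P(j,R)|$. Just before this, $\mathtt{dist}(j,F_{\le q})>4R$. So every client of the ball was farther than $3R$ from $F_{\le q}$, and it is now within $2R$. By Invariant 4.5, none of these clients is in $P_{<q}$. Each one in $P_q$ saves at least $R$ in $\Psi$. The others have radius at most $2R$ and label at least $R$, so they are borderline.

The balls of different additions are disjoint, since a later center is farther than $4R$ from $z_j$ and hence farther than $3R$ from $j$. Thus all calls to COVER raise $\Psi$ by at most $E_q$ in total. Afterwards every client of $P_q$ is within $8R$ of $F_{\le q}$, so $\mathtt{cost}_q\le(1+\varepsilon)\Psi$. □

**Lemma 4.8.** *Let $\mathtt{cost}_q^\circ$ and $E_q^\circ$ be the values just after the last rebuild of band $q$. For each $p\in\{q,q+1\}$, until the next reset of $q$ or $q+1$ begins,*
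$$\mathtt{cost}_q\le\mathtt{cost}^\circ_q+E_q^\circ+O(\kappa_p).$$

*Proof.* Let $R=\tau_{q+1}$. The counter $\kappa_p$ has not been cleared since the rebuild, so it covers the cost of all sites moved into $F_q$. Each event in windows $q$ and $q+1$ has added at least $\Lambda^{q+2}\ge R$ to it. New connections, which cost at most $68R$ each, therefore total $O(\kappa_p)$.

Suppose COVER$(j,34)$ adds $z_j$ to $F_q$. Then $\mathtt{dist}(j,F_{\le q})>17R$ beforehand. All clients with smaller labels have already been assigned. By Invariant 4.5, the ball $B_P(j,R)$ contains no client of $P_{<q}$, and no client of $P_q$ that has kept its label since the rebuild. All labels in the ball are at most $\Gamma R$. So each client in the ball either was borderline at the rebuild, or received its label from a later event in window $q$ or $q+1$.

Charge $R$ to each client of the ball, which pays for $z_j$. These balls are again disjoint, so the total charge is at most $E_q^\circ+\kappa_p$. □

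**Approximation Ratio.** Regard the initial state as a reset of every index on the empty instance. After an update, $\kappa_q\le\varepsilon M_q$ for all $q$. Consequently, the following have held at all times since the last reset of $q$.

- $W_{q-1}+W_q+W_{q+1}$ was within $\varepsilon M_q$ of $M_q$.
- $\ell_q(\tau_q)=O(\varepsilon M_q)$. This follows from (4), since an event raises this loss by no more than it raises $\kappa_q$.
- $G(\tau_q)$ was within $O(\varepsilon M_q)$ of its present value, by Claim 4.6(2).

The last rebuild of band $q$ is no earlier than the last resets of $q$ and $q+1$. Also $\tau_q|P_q|\le\ell_q(\tau_q)+\Gamma^{-L}W_{q+1}$, so $E_q^\circ=O(\varepsilon(M_q+M_{q+1}))$. Lemmas 4.7 and 4.8 now give, with the present values of $G$,
$$\mathtt{cost}_q\le\alpha(1+\varepsilon)^2\big(G(\tau_{q+1})-G(\tau_q)\big)+O\big(\varepsilon(M_q+M_{q+1})\big).$$

We sum over $q$. All radii exceed $2\tau_0$, so $G(\tau_0)=0$ by Claim 4.6(1). All labels are below $\tau_Q$, so $G(\tau_Q)\le\mathtt{Opt}$. Finally, $\sum_qM_q\le6\sum_jw_j=O(\mathtt{Opt})$ by Claim 4.2(3). The total cost is at most $(\alpha+O(\varepsilon))\mathtt{Opt}$.

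**Recourse.** When RESET$(p)$ is called, $M_p<\kappa_p/\varepsilon$. So, since the previous reset of $p$, the weight $W_{p-1}+W_p+W_{p+1}$ has been at most $M_p+\kappa_p\le2\kappa_p/\varepsilon$. Two bounds follow.

- The call reassigns at most $2\kappa_p/(\varepsilon\Lambda^{p-1})$ clients.
- By Claim 4.6(3) and Lemmas 4.7 and 4.8, it adds $f(F_{p-1})+f(F_p)=O(\kappa_p/\varepsilon)$ to each higher counter.

Let $A_q$ be the total amount ever added to $\kappa_q$, and let $\Sigma=\sum_qA_q/\Lambda^q$. Each event directly contributes at most $2\Lambda^4$ to $\Sigma$. If there are $n_{\rm ev}$ events, then
$$\Sigma\le2\Lambda^4n_{\rm ev}+\frac{O(1/\varepsilon)}{\Lambda-1}\,\Sigma.$$
Since $\Lambda$ is exponential in $1/\varepsilon$, the last coefficient is at most $1/2$. Hence $\Sigma\le4\Lambda^4n_{\rm ev}$. All resets together call ASSIGN at most $2\Lambda\Sigma/\varepsilon$ times, and line 2 of UPDATE calls it at most $n_{\rm ev}$ times. This is $2^{O(1/\varepsilon)}$ calls per update, amortized.

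**Update Time.** To each call of ASSIGN we charge $O(Q)$ oracle queries, the solver's time for one client, and at most two new list entries. Each entry moves at most $Q$ times. Counters, weights and losses take $\tilde O(1)$ time per event. Together with Claim 4.3, this proves Theorem 4.1. □

**Proof of Theorem 1.1.** Apply Theorem 4.1 with the oracle of Lemma 2.1 and with one solver from Theorem 3.1 for each cap. Both tolerate the adaptive calls made by the reduction, and $t=\tilde O(dN^{1-\delta})$. Rescaling $\varepsilon$ completes the proof. □

Using exhaustive nearest neighbor search and the general-metric solver instead, we obtain the following.

**Corollary 4.9.** *In any metric with constant-time distance queries, in the model of Section 2, whp an $(\alpha_*+\varepsilon)$-approximate solution can be maintained with $\tilde O(m)$ amortized update time and $2^{O(1/\varepsilon)}$ amortized recourse, after $\tilde O(m^2)$ preprocessing.*

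## A. Missing Proofs in Section 2

*Proof of Lemma 2.1.* Use the $\tilde O(1)$ radii $r=r_0(1+\varepsilon/3)^l$ needed to reach the diameter. For a given $r$, call a pair *near* if its distance is at most $r$, and *far* if its distance exceeds $(1+\varepsilon/3)r$.

The hash family of Datar et al. (2004) gives a batch of $O_\varepsilon(n^{1-\delta})$ hash tables with two properties. A near pair collides in some table with probability at least $0.9$, and a far pair collides in a given table with probability at most $1/n$. Call a batch *good* for a near pair $(x,y)\in\mathcal Q\times X$ if the pair collides and the number of collisions of $x$ with far points of all of $X$ is at most ten times the number of tables. By Markov's inequality, a batch is good with probability at least $0.8$. With $O(\log(N|\mathcal Q|))$ batches, whp every near pair has a good batch. This event does not depend on $X'$.

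Store only $X'$ in the tables. In each batch, a query scans its buckets until it finds a point that is not far or exceeds the collision budget. The closest point found over all radii satisfies the lemma. □

*Proof of Corollary 2.2.* Round $u$ towards zero on a grid, moving it by at most $\xi/4$. The grid has $\exp(\tilde O(1))$ points in the unit ball, and these form $\mathcal Q$. Add one coordinate to make the stored vectors unit vectors, and a different coordinate to do the same for the queries. Inner products are unchanged, and each squared distance equals $2$ minus twice the inner product. Lemma 2.1 with $\varepsilon,r_0\le\xi/20$ loses at most $\xi/4$ in the inner product. The rounding loses at most $\xi/2$ more. □

## B. Missing Proofs in Section 3

*Proof of Claim 3.6.* We use the parallel covering method of Young (2001). Write (2) as $\min\{w\cdot x:\mathbf Ax\ge1,\ x\ge0\}$. Here $\mathbf A$ is a 0/1 matrix with $M$ rows, and all costs lie in $[1/\mathrm{poly}(N),\mathrm{poly}(N)]$. Let $\mathrm{opt}\le k$ be the optimal value, and let $U=\lceil\eta^{-2}\ln M\rceil$.

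Start with all terms $w_ix_i$ equal and summing to $\eta$. Give row $e$ the weight $\pi_e=(1-\eta)^{(\mathbf Ax)_e}$ if $(\mathbf Ax)_e<U$, and weight $0$ otherwise. The *efficiency* of variable $i$ is $(\mathbf A^\top\pi)_i/w_i$.

A stage begins by recording the largest efficiency $\lambda$. While some variables have efficiency at least $(1-\eta)\lambda$, we multiply all of them by $1+1/U$. When all row weights vanish, we return the feasible solution $x/U$. Each iteration takes $O_\eta(1)$ passes.

Efficiencies never increase, so some variable is multiplied in every iteration of a stage. A variable of value at least $U$ has efficiency zero. Hence a stage has $\tilde O(1)$ iterations. Positive efficiencies lie between $(1-\eta)^U/\mathrm{poly}(N)$ and $\mathrm{poly}(N)$, so there are $\tilde O(1)$ stages.

Let $\Pi=\sum_e\pi_e$. Averaging over an optimal solution shows that $\lambda\ge\Pi/\mathrm{opt}$. In one iteration, a row of positive weight grows by some $s\le1$, and $(1-\eta)^s\le1-\eta s$. So if the cost grows by $g$, then $\Pi$ falls by at least $\eta(1-\eta)g\Pi/\mathrm{opt}$. Initially $\Pi\le M$, and before the last iteration $\Pi\ge(1-\eta)^U$. At that point the cost is at most
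$$\eta+\mathrm{opt}\cdot\frac{\ln M-U\ln(1-\eta)}{\eta(1-\eta)}\le\eta+(1+O(\eta))\,U\,\mathrm{opt}.$$
The last iteration multiplies this by at most $1+1/U$. □

*Proof of Claim 3.7.* We first reduce to the effect of a single opening. The calculation after that follows Hajiaghayi et al. (2026, Lemma 3.3).

Drop the index $j$. Write $d_h=c(j,h)$ and $a=a(v,y)$. If $S=\emptyset$, the potential equals $b$ and cannot increase. So assume $S\ne\emptyset$, and let $\mu=V/y>0$.

For every $h\in U$, draw in advance the set $X_h\subseteq S$ that $h$ would kill if selected. Say that $h$ *hits* if it is selected and $X_h\ne\emptyset$. Hits are independent, and their probabilities sum to at most $\gamma|S|\le\gamma T$. If there is no hit, the potential does not increase. If $h$ is the only hit, the increase is at most the quantity $g_h$ defined as follows.

- For $h\in S$, keep the survivors $i$ with $ad_i<d_h$. Since $a(v,\cdot)$ is increasing and the new value of $b$ is at most $d_h$, we can take
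$$g_h=d_h-\frac1T\sum_{i\in S\setminus X_h}(d_h-ad_i)_+-aV-(1-y)b.$$
- For $h\notin S$, keep all survivors. Expanding the potential, we can take
$$g_h=\frac1T\sum_{i\in X_h}\big(\min(b,d_h)-ad_i-2\theta V\big)+\frac{2\theta}{T^2}\sum_{i,t\in X_h}d_t.$$

A selected copy that does not hit lies outside $S$ and has $g_h=0$. All potentials and all $g_h$ are $O(1)$ in absolute value, and the expected number of pairs of hits is at most $(\gamma T)^2=\gamma/T$. So the expected increase is at most $\frac\gamma T\sum_h\mathbb E\,g_h+O(\gamma/T)$.

Let $i,t$ be independent and uniform in $S$. Directly from the definition,
$$\frac1T\sum_{h\in S}\mathbb E\,g_h=V-yaV-y(1-y)b-y^2\,\mathbb E_i\mathbb E_t(1-p_{ti})(d_t-ad_i)_+.\tag{6}$$

For $i\in S$, put $\bar p_i=\mathbb E_tp_{ti}$ and $\nu_i=\frac1T\sum_{h\notin S}p_{hi}=1-y\bar p_i$. Choose $s_i\in[0,1]$ with $\frac1T\sum_{h\notin S}p_{hi}^2=s_i\nu_i$. If $p_{hi}>0$, then $d_h\le d_i+c(i,h)\le d_i+R_i(1-\theta p_{hi})$. Since $\nu_i=(1-y)+y(1-\bar p_i)$,
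$$\begin{aligned}\frac1T\sum_{h\notin S}p_{hi}\min(b,d_h)&\le\nu_i\min\big(b,\ d_i+(1-\theta s_i)R_i\big)\\&\le(1-y)b+y(1-\bar p_i)\big(d_i+(1-\theta s_i)R_i\big).\end{aligned}$$

In the double sum of $g_h$, the diagonal terms contribute $O(1/T)$ to $\frac1T\sum_h\mathbb E\,g_h$. For the other terms we use $2p_{hi}p_{ht}\le p_{hi}^2+p_{ht}^2$. This gives
$$\begin{aligned}\frac1T\sum_{h\notin S}\mathbb E\,g_h\le y\,\mathbb E_i\Big[&(1-y)b+y(1-\bar p_i)\big(d_i+(1-\theta s_i)R_i\big)\\&-\nu_i(ad_i+2\theta V)+\theta ys_i\nu_i(d_i+\mu)\Big]+O(1/T).\end{aligned}\tag{7}$$

Add (6) and (7), and substitute $\nu_i=1-y\bar p_i$ and $V=y\mu$. The terms containing $b$ cancel, leaving
$$\frac1T\sum_h\mathbb E\,g_h\le\big(1+3y-(1+y)a-2\theta y\big)V+y^2\mathcal E+O(1/T),$$
with $\mathcal E$ as in Theorem 2.3. That theorem applies, because $p_{ti}<1$ implies $R_i(1-\theta p_{ti})\le c(i,t)\le d_i+d_t$. It gives $y^2\mathcal E\le2\theta(y-v)^2V$. Finally, by (1),
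$$1+3y-(1+y)a-2\theta y=\big(3-A(v)-(4+2v)\theta\big)(y-v)-2\theta(y-v)^2.$$
The two quadratic terms cancel, and the claim follows. □

## C. Missing Proofs in Section 4

*Proof of Claim 4.2.* A witness for $(x,R)$ is a witness for $(y,R+\mathtt{dist}(x,y))$, and it remains a witness when clients are added. This proves (1). Removing one client from a ball with at least two clients leaves at least half of them, which proves (2).

For (3), let site $i$ serve the clients $C$ in an optimal solution, at total cost $u|C|$ including $f_i$. At least half of $C$ lies within $2u$ of $i$, so $r_P(i)\le2u$. By (1), $\sum_{j\in C}r_P(j)\le3u|C|$. Now sum over $i$. □

*Proof of Claim 4.3.* We combine a sparse cover (Awerbuch & Peleg, 1990) with two-threshold counters, which Guo et al. (2020) use on trees.

*The cover.* For each power of two $R\in[1/N,14\Delta]$, do the following, with all balls taken within $\mathcal F$. Call a site *dense* if its $2R$-ball has more than $\sqrt m$ sites. Choose a maximal set of dense *centers* at pairwise distance more than $4R$. Their $2R$-balls are disjoint, so there are at most $\sqrt m$ centers.

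If site $i$ is within $4R$ of a center, its *home* is the $5R$-ball of one such center. Otherwise $i$ is not dense, and its home is its own $R$-ball. In both cases the home contains the $R$-ball of $i$ and has diameter at most $10R$. If a site lies in several homes of the second kind, all their owners lie in the $2R$-ball of any one of these owners. So each site lies in at most $2\sqrt m$ homes.

*The counters.* When $j$ is inserted, compute $\pi(j)=\mathrm{NN}(j,\mathcal F)$ and $e_j=\mathtt{dist}(j,\pi(j))$. A home $X$ at scale $R$ lists the clients with $\pi(j)\in X$ and $e_j\le R$. Let $n_X$ be their number, and let $f_X$ be the cheapest opening cost in $X$. The home is initially off. It turns *on* when $Rn_X\ge f_X$, and *off* when $Rn_X<f_X/2$.

For client $j$, take the least scale $R\ge e_j$ at which the home $X$ of $\pi(j)$ is on. Set $\hat r_j=12R$, and let $z_j$ be the cheapest site of $X$.

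*Correctness.* The site $z_j$ and all clients listed by $X$ are within $12R$ of $j$, and $f_X\le2Rn_X$. So $z_j$ is a witness for $(j,\hat r_j)$, and $r_P(j)\le\hat r_j$.

Conversely, let $i$ be a witness for $(j,r)$ with $r=r_P(j)$. Then $e_j\le2r$ and $\mathtt{dist}(i,\pi(j))\le3r$. Every $x\in B_P(j,r)$ has $e_x\le4r$, so $\mathtt{dist}(\pi(x),\pi(j))\le7r$. At the scale $R\in[7r,14r)$, the home of $\pi(j)$ therefore contains $i$ and lists all of $B_P(j,r)$. It is on, so $\hat r_j\le168r$.

*Time.* An update changes $\tilde O(\sqrt m)$ lists. When a home switches, we recompute the estimates of its at most $f_X/R+1$ listed clients. Since its previous switch, or since the start, its list has changed at least $\max(1,f_X/(2R))$ times. These changes pay for the recomputation. □

*Proof of Claim 4.4.* Logarithmic potentials have been used to bound the recourse of Steiner trees (Gupta & Kumar, 2014). Ours is itself the optimum of a location problem. For $t\in(0,\infty]^{\mathcal F}$, let $u_t(x)=\min_i\max(t_i,\mathtt{dist}(x,i))$, which is $1$-Lipschitz. Define
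$$\Phi(P)=\min_t\Big(\sum_i\frac{f_i}{t_i}+\sum_{j\in P}\ln u_t(j)\Big).$$
The minimum is attained, since the objective tends to infinity as $\min_it_i\to0$. Also $\Phi(\emptyset)=0$.

*Step 1: for $P\ne\emptyset$ and an optimal $t$, we have $r_P/3\le u_t\le5r_P$ everywhere.* Doubling a finite $t_i$ saves $f_i/(2t_i)$ and costs at most $|B_P(i,2t_i)|\ln2$. So $r_P(i)\le2t_i$, and the Lipschitz property gives $r_P\le3u_t$.

Next suppose $u_t(x)>5R$, where $R=r_P(x)$ has witness $i$. Lowering $t_i$ to $2R$ costs at most $|B_P(x,R)|/2$. For every client of this ball, it reduces $u_t$ from above $4R$ to at most $2R$. The saving exceeds $|B_P(x,R)|\ln2$, which contradicts optimality.

*Step 2: if $P'=P+x$ and $R=r_{P'}(x)$, then*
$$\ln(R/3)\le\Phi(P')-\Phi(P)\le\ln(10R).$$
For the lower bound, use the optimal vector of $P'$ as a solution for $P$. For the upper bound, start from the optimal vector $t$ of $P$. If $r_P(x)\le2R$, then $u_t(x)\le10R$. Otherwise, by Claim 4.2(2), a witness $i$ for $(x,R)$ has $f_i\le R$. Replacing $t_i$ by $\min(t_i,R)$ then costs at most $1$ and ensures $u_t(x)\le R$.

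*Step 3: closed sequences.* Consider a sequence with $n$ insertions that starts and ends with no clients. Let $r_j^{\rm in}$ be the radius of $j$ just after its insertion, and $r_j^{\rm out}$ its radius just before its deletion. The changes of $\Phi$ sum to zero, so Step 2 gives
$$\Big|\sum_j\ln\big(r_j^{\rm in}/r_j^{\rm out}\big)\Big|\le n\ln30.\tag{8}$$

*Step 4: duplication.* Append deletions to the given sequence so that it ends with no clients. Suppose the radius falls in $s$ of the swings. For each of them, insert a duplicate of its client at the start of the swing and delete the duplicate at the end. Deletions come first when two swings share an endpoint.

Each client has at most one duplicate at any time. So every radius in the new sequence lies between half its original value and its original value, and each logarithmic ratio changes by at most $\ln2$. In the sum (8) for the new sequence, each duplicate thus contributes at least $\ln100$. The original clients contribute at least $-n\ln60$ in total. Hence
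$$s\ln100-n\ln60\le(n+s)\ln30,$$
which gives $s\le7n$. Rising swings are bounded in the same way, using the other side of (8). □

*Proof of Claim 4.6.* (1) Closing a site $i\in S$ does not improve the solution, so $f_i\le\tau|B_P(i,\tau)|$ and $r_P(i)\le\tau$. The first assertion now follows from the Lipschitz property. For the second, let $R=r_P(x)$ and suppose $\min(\tau,\mathtt{dist}(x,S))>4R$. Every client of $B_P(x,R)$ then pays more than $3R$. Opening a witness for $(x,R)$ reduces each of these payments to at most $2R$, which saves more than the witness costs. This contradicts optimality.

(2) Let $x$ be the inserted or deleted client. Let $w$ and $R$ be its label and radius in the state that contains it. Adding $x$ raises $H(\tau)$ by an amount in $[0,\tau]$.

If $w>\Gamma\tau$, then $R>2\tau$. By (1), $x$ pays $\tau$ in an optimal solution of the larger instance. So $H(\tau)$ changes by exactly $\tau$, which cancels in $G(\tau)$.

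If $w\le\Gamma\tau$, we use the fact that $H(\tau)$ changes by at most $8R\le8w$. Indeed, by Claim 4.2(2), either the radius of $x$ in the smaller instance is at most $2R$ and (1) applies, or a witness serves $x$ at total cost at most $2R$. The subtracted term changes by at most $w$.

A relabeling changes a label by a factor of at most $2K=\Gamma$, again by Claim 4.2(2). It affects $G(\tau)$ only when the two labels lie on opposite sides of $\tau$. The effect is then $\tau$, and the larger label lies in $[\tau,\Gamma\tau]$.

(3) The function $H$ is continuous and piecewise linear. Away from finitely many points, its slope at $s$ is the number of clients that pay the penalty in an optimal solution. By (1), this is at most $|\{j:4w_j\ge s\}|$. Integrate from $\tau_q$ to $\tau_{q+1}$. Each client with $w_j\ge\tau_{q+1}$ contributes at most $\tau_{q+1}-\tau_q$, which cancels in $G$. What remains is
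$$G(\tau_{q+1})-G(\tau_q)\le\sum_{j:\ \tau_q/4\le w_j<\tau_{q+1}}4w_j+\tau_q|P_q|\le5(W_q+W_{q+1}).\qquad\square$$
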